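\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\ltwo}[1]{\|#1\|_2}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Sample Complexity Limits of Mode Stretching\\ for Monte Carlo Privacy Accounting}
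\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrew and Ganesh accelerate Monte Carlo privacy accounting by sampling from a Gaussian mixture whose modes have been stretched, and ask how much more a second-moment analysis would save. We determine the limit of this approach for the banded square root factorization. Our setting is one epoch of balls-in-bins sampling with $T \to \infty$ iterations, bandwidth $T^\eta$ with $0<\eta<1$, fixed noise $\sigma > 1/\sqrt{2\pi}$, and $\epsilon$ constant or logarithmic in $T$. We allow every mixture proposal whose components each alter the noise along at most $k$ modes, for fixed $k$. We prove that the best such proposal needs $\delta^{-\theta_k+o(1)}$ samples to estimate the forward divergence $\delta$, and give $\theta_k$ in closed form. A retuned stretch is optimal for $k=1$. For every $k$ there are parameters with $\theta_k$ arbitrarily close to $1$, the exponent of standard Monte Carlo. Above an explicit bandwidth threshold, $\theta_k$ vanishes if and only if $k \ge \sqrt{2\pi}\,\sigma$. We also prove a closed-form second-moment bound for arbitrary modes. Its truncated form reduces the support bound by factors between about $15$ and $5900$ on four of the configurations of Andrew and Ganesh.
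\end{abstract}

\section{Introduction and Motivation}

Differentially private matrix factorization (DP-MF) trains a model with noise that is correlated across iterations. When batches are also random, near-exact privacy parameters are obtained by \textit{Monte Carlo accounting} \citep{wang2023,choquette2025,dong2026}, which uses about $1/\delta$ samples. Recent work makes each sample cheaper \citep{mckenna2026}, or avoids sampling at the price of a looser bound \citep{schuchardt2026}.

\citet{andrew2026} reduce the number of samples. They multiply every mode of the relevant Gaussian mixture by a factor $\alpha>1$, use the result as an importance sampling proposal, and show that the weighted samples lie in $[0,B]$ with $B<1$. The cost falls to about $B/\delta$. Since $B$ ignores privacy amplification, this can still be large. Their measured variances are up to $10^4$ times smaller than $B$ suggests, and they leave a second-moment bound as an open problem. They also give a lower bound, but it concerns verifiers that know only the range of the samples. It does not say whether the remaining cost comes from the analysis or from the proposal.

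In this work, we show that both can be responsible. For arbitrary modes, we prove a second-moment bound that accounts for amplification through one additional number, the operator norm of the mode matrix. Our main result then shows where every such analysis must stop. For the banded square root, a standard strategy matrix, we find the exact exponent of the sample complexity of the forward divergence in a single-epoch regime where $\delta$ is polynomially small in the number of iterations. The lower bound covers all stretches, all mixtures of stretches, and all proposals that act on a bounded number of modes at a time. It comes from a \textit{freezing} effect: a mode that is stretched far enough to cause a privacy failure is also stretched too far to resemble a typical one.

Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:second} proves the second-moment bound. Section~\ref{sec:main} states the main theorem. Its proof locates the privacy failures (Section~\ref{sec:locate}), shows that proposals using few modes miss them (Section~\ref{sec:lower}), and constructs matching proposals (Section~\ref{sec:upper}).

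\section{Background}\label{sec:background}

\subsection{Monte Carlo Accounting and Mode Stretching}

Let $\bfc_1,\dots,\bfc_T$ be the modes and $\sigma$ the noise scale. For one epoch of balls-in-bins sampling, the modes are the columns of the strategy matrix $\bfC \in \mathbb{R}^{T\times T}$. We work with $\bfa_i=\bfc_i/\sigma$, write $\avg$ for a uniform average, and set
\[
Q=\calN(\mathbf 0,\I),\qquad P_\alpha=\avg_{i\in[T]}\calN(\alpha\bfa_i,\I),\qquad \kappa=\max_i\ltwo{\bfa_i}^2 .
\]
With $r_i=\exp(\ip{\bfa_i}{\bfy}-\ltwo{\bfa_i}^2/2)$, the likelihood ratio is $L=P_1/Q=\avg_i r_i$. Throughout, $\delta$ denotes the \emph{forward} hockey-stick divergence
\[
\delta=\delta(\epsilon)=\E_Q (L-e^\epsilon)_+ .
\]
This direction determines every point in the experiments of \citet{andrew2026}, who also give an analytic bound on the reverse direction.

A \textit{proposal} is a density $R$ that is positive wherever $L>e^\epsilon$. Its estimator $\hat\delta$ is the average of $n$ independent copies of $Y=(L-e^\epsilon)_+\,Q/R$, with $\bfy\sim R$. The probability density $\nu=(L-e^\epsilon)_+Q/\delta$ describes a typical privacy failure, and for every event $F$,
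\begin{equation}\label{eq:nu}
\E_R[Y\one_F]=\delta\,\nu(F).
\end{equation}
For $R=P_\alpha$ with $\alpha>1$, \citet{andrew2026} prove that
\[
Y\le B_{\kappa,\epsilon}(\alpha)=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\exp\Big(\frac{\kappa(\alpha^2-\alpha)}{2}-(\alpha-1)\epsilon\Big),
\]
and they use the stretch $\alpha^*$ that minimizes this bound.

\subsection{The Banded Square Root}

The $b$-banded square root \citep{kalinin2024} is the lower-triangular Toeplitz matrix with $\bfC_{i+d,i}=f_d$, where $f_d=4^{-d}\binom{2d}{d}$ for $0\le d<b$ and $f_d=0$ for $d\ge b$. We use only that $f_0=1$, that $f_d$ is nonincreasing and nonnegative, and that
\begin{equation}\label{eq:f}
f_d^2=\frac{1}{\pi(d+1)}+O\big((d+1)^{-2}\big)\qquad(0\le d<b).
\end{equation}
Our $\sigma$ refers to this matrix with unit diagonal. If its first column is scaled to unit norm, the noise multiplier becomes $\kappa^{-1/2}$.

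\subsection{Rare Events and Log-Correlated Fields}

Importance sampling was used for DP-SGD accounting by \citet{wang2023} and \citet{chua2025}. In general $L$ is a sum of correlated lognormals. Estimators for its right tail have been analyzed in fixed dimension as the threshold grows \citep{asmussen2011}, and \citet{botev2019} show that several of them can behave badly under positive correlation. Our way of reading off a sample size from the typical value of $Y$ under $\nu$ follows \citet{chatterjee2018}.

For the banded square root, the variables $\ip{\bfa_i}{\bfy}$ turn out to be logarithmically correlated, so $L$ is a discrete Gaussian multiplicative chaos \citep{kahane1985}. The constant $1/\sqrt{2\pi}$ below is the critical point of that theory, and $2\pi\sigma^2$ is its known tail exponent \citep{rhodes2019}. Freezing was identified in tree models by \citet{derrida1988}. Size-biasing and barriers are standard tools there, and we adapt them to our setting. Our contribution is the resulting sample complexity. The proofs assume only It\^o calculus and classical Gaussian inequalities.

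\section{A Second-Moment Bound}\label{sec:second}

In this section the modes are arbitrary and not all zero. Let $\lambda$ be the largest eigenvalue of $\avg_i\bfa_i\bfa_i^\top$. For one epoch, $\lambda=\|\bfC\|_{\mathrm{op}}^2/(T\sigma^2)$. For $g>0$ and a standard normal $Z$, let
\[
\delta_g=\E\big(e^{gZ-g^2/2}-e^\epsilon\big)_+=\Phi\Big(\frac g2-\frac\epsilon g\Big)-e^\epsilon\,\Phi\Big(-\frac g2-\frac\epsilon g\Big)
\]
be the divergence of the Gaussian mechanism with sensitivity $g$ and unit noise.

\begin{theorem}[Second moment]\label{thm:second}
Let $\epsilon\ge0$, $\alpha>1$, $g>0$, $B=B_{\kappa,\epsilon}(\alpha)$, and
\[
B'=B\,(\lambda/g^2)^{\alpha-1}\,(\kappa/g^2)^{(1-\alpha/2)_+}.
\]
For the proposal $P_\alpha$, we have $\E[Y\one\{Y>B'\}]\le\delta_g$. Hence $\E[Y^2]\le B'\delta+B\delta_g$.
\end{theorem}

\begin{proof}
We first show that large weights occur only where $\ln L$ has a small gradient. Put $\rho_i=r_i/L$, so that $\avg_i\rho_i=1$ and $\nabla\ln L=\avg_i\rho_i\bfa_i$. We have $P_\alpha/Q\ge e^{-\kappa(\alpha^2-\alpha)/2}L^\alpha\avg_i\rho_i^\alpha$. Maximizing $(L-e^\epsilon)/L^\alpha$ over $L$ gives
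\[
Y\le B/\avg_i\rho_i^\alpha .
\]
If $\alpha\ge2$, Jensen's inequality with weights $\rho_i/T$, followed by Cauchy--Schwarz, gives
\[
\avg_i\rho_i^\alpha\ge\big(\avg_i\rho_i^2\big)^{\alpha-1}\ge\big(\ltwo{\nabla\ln L}^2/\lambda\big)^{\alpha-1}.
\]
If $\alpha<2$, let $\alpha'=\alpha/(\alpha-1)>2$. Every unit vector $\mathbf x$ has $\avg_i|\ip{\bfa_i}{\mathbf x}|^{\alpha'}\le\lambda\kappa^{\alpha'/2-1}$, so H\"older's inequality gives $\ltwo{\nabla\ln L}^\alpha\le\lambda^{\alpha-1}\kappa^{1-\alpha/2}\avg_i\rho_i^\alpha$. In both cases $\{Y>B'\}$ is contained in $A=\{\ltwo{\nabla\ln L}\le g\}$. We may assume that $A$ is nonempty.

Next we use a device from the concentration theory of convex functions \citep{bobkov2017}. Let $\Psi$ be the supremum of the tangent planes of the convex function $\ln L$ at points of $A$. Then $\Psi$ is $g$-Lipschitz, and $\Psi\le\ln L$ with equality on $A$. Therefore
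\[
\E_Qe^\Psi\le1,\qquad \E[Y\one_A]\le\E_Q(e^\Psi-e^\epsilon)_+ .
\]
By Gaussian isoperimetry, $\Psi$ has the law of $\varphi(Z)$ for some nondecreasing $g$-Lipschitz $\varphi$. The function $e^{\varphi(z)}-e^{gz-g^2/2}$ has nonpositive Gaussian mean and can change sign only from positive to negative. Its Gaussian integral over any interval $(t,\infty)$ is thus nonpositive. Taking this interval to be $\{\varphi>\epsilon\}$ gives $\E_Q(e^\Psi-e^\epsilon)_+\le\delta_g$. Finally, $Y^2\le B'Y+BY\one\{Y>B'\}$.
\end{proof}

\paragraph{Using the bound.} The truncated sample $\min\{Y,B'\}$ lies in $[0,B']$ and has mean at least $\delta-\delta_g$. One can therefore run the KL-Hoeffding test on it with support bound $B'$, and add $\delta_g$ to the certified value. For $\alpha\ge2$ we have $B'=B_{\kappa,\,\epsilon+\ln(g^2/\lambda)}(\alpha)$, so the stretch is tuned as before, at a larger $\epsilon$. The number of samples is essentially proportional to the support bound, and Table~\ref{tab:gain} shows the saving.

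\begin{table}[t]
\centering
\begin{tabular}{lrrrrrr}
\toprule
$\bfC$ & $T$ & $\sigma$ & $B_{\kappa,\epsilon}(\alpha^*)$ & new $\alpha$ & $B'$ & ratio\\
\midrule
geometric, $4$ bands & $10$ & $0.57$ & $1.0\cdot10^{-6}$ & $4.1$ & $6.8\cdot10^{-8}$ & $15$\\
geometric, $4$ bands & $100$ & $0.49$ & $8.2\cdot10^{-5}$ & $3.7$ & $9.4\cdot10^{-8}$ & $870$\\
geometric, $4$ bands & $1000$ & $0.42$ & $2.2\cdot10^{-3}$ & $3.2$ & $3.8\cdot10^{-7}$ & $5900$\\
optimized, $256$ bands & $7000$ & $0.40$ & $5.2\cdot10^{-3}$ & $2.5$ & $2.7\cdot10^{-4}$ & $19$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:second} on four configurations of \citet{andrew2026}, with $\epsilon=10$ and reported $\delta$ between $1.1\cdot10^{-10}$ and $1.2\cdot10^{-9}$. We take $g^2=2$, so $\delta_g<2\cdot10^{-11}$. We use $\|\bfC\|_{\mathrm{op}}^2\le45/17$ (the squared $\ell_1$ norm of a column) in the first three rows and $\|\bfC\|_{\mathrm{op}}^2\le256$ in the last. Entries are values of the formulas at the rounded $\sigma$ shown.}
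\label{tab:gain}
\end{table}

\section{Exact Sample Complexity for the Banded Square Root}\label{sec:main}

Call $R$ a \textit{$k$-mode proposal} if
\[
R/Q=\sum_{S\subseteq[T],\ |S|\le k}\psi_S ,
\]
where each $\psi_S\ge0$ is a measurable function of $(\ip{\bfa_j}{\bfy})_{j\in S}$. Every $P_\alpha$ is a $1$-mode proposal. So is any mixture of stretches, even with weights and stretches that vary by mode, and so is any mixture of copies of $Q$ each conditioned on one $r_j$ being large. For general $k$, the class includes all mixtures of Gaussians $\calN(\boldsymbol\mu,\I)$ in which each mean is a linear combination of $k$ modes. The number of components is unrestricted.

For the rest of the paper, $\bfC$ is the $b$-banded square root, there is one epoch, and $T\to\infty$ with
\begin{equation}\label{eq:regime}
b=\lceil T^\eta\rceil,\qquad \epsilon=\epsilon_0+\epsilon_1\ln T,
\end{equation}
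where $\eta\in(0,1)$, $\epsilon_0>0$, $\epsilon_1\ge0$ and $\sigma>1/\sqrt{2\pi}$ are fixed. Define the constants
\[
p=2\pi\sigma^2>1,\qquad
w=\min\Big\{1,\ \frac{p}{p-1}\cdot\frac{\epsilon_1+1-\eta}{\eta}\Big\},\qquad
\beta=\frac{p+1}{2}+\frac{p(\epsilon_1+1-\eta)}{2w\eta}.
\]
Note that $\beta\ge p$, with equality whenever $w<1$.

\begin{theorem}[Optimal exponent]\label{thm:main}
In the regime \eqref{eq:regime}, $\delta=T^{-(\beta-1)^2w\eta/p+o(1)}$. Fix an integer $k\ge1$ and $c>0$, and let
\[
\theta_k=\frac{(p-k\sqrt p)_+^2}{(p-1)^2}\cdot\frac{1-w}{1-w+kw}.
\]
\begin{enumerate}
\item[(i)] If $n\le\delta^{-\theta_k+c}$, then $\hat\delta/\delta\to0$ in probability, uniformly over all $k$-mode proposals. For large $T$, every such proposal also has $\E[Y^2]\ge\delta^{2-\theta_k+c}$.
\item[(ii)] There is a $k$-mode proposal for which $\hat\delta/\delta\to1$ in probability when $n\ge\delta^{-\theta_k-c}$, and for which $\Pr[\hat\delta\le\delta/2]\le\exp(-n\,\delta^{\theta_k+c})$ for large $T$ and all $n$. For $k=1$ one can take $P_\alpha$ with $\alpha=w\beta+(1-w)\sqrt p$.
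\end{enumerate}
\end{theorem}

The error in (i) is in the unsafe direction: with too few samples, the estimator almost always reports far more privacy than the mechanism has. The theorem has three further consequences.

\paragraph{There is a bandwidth threshold.} For constant $\epsilon$, a stretch achieves $\delta^{-o(1)}$ samples if and only if $\eta\le p/(2p-1)$. Beyond this threshold the best exponent is $\theta_1=(1-w)\,p/(\sqrt p+1)^2$.

\paragraph{No polynomial saving holds for all instances.} For any fixed $k$, we have $\theta_k\to1$ as $p\to\infty$, $\eta\to1$ and $\epsilon_1\to0$. This holds with $\epsilon_1=0$. It also holds with $\epsilon_1=2/p$, where $\kappa\sim(2\eta/p)\ln T$ is below $\epsilon$, well inside the range in which \citet{andrew2026} recommend stretching.

\paragraph{The noise determines how many modes are needed.} When $w<1$, we have $\theta_k=0$ if and only if $k\ge\sqrt{2\pi}\,\sigma$. For example, let $p=9$ (so $\sigma\approx1.2$), $\eta=0.9$, and $\epsilon$ constant. Then $\delta=T^{-0.8+o(1)}$ and $(\theta_1,\theta_2,\theta_3)=(63/128,\,7/64,\,0)$. The exponent $\theta_1$ is attained at $\alpha=3.75$, whereas $\alpha^*\to1$.

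\section{Locating the Privacy Failures}\label{sec:locate}

Write $\Lambda=\ln T$. Implicit constants depend only on $\sigma,\eta,\epsilon_0,\epsilon_1,k$. The symbol $\xi$ denotes a small positive constant, fixed before $T\to\infty$. Put
\[
\ell=\lceil b^{1-w}\rceil,\qquad v^*=w\kappa,\qquad J^*=(\beta-1)^2v^*/2,\qquad \epsilon'=\epsilon+\ln(T/b).
\]
The \textit{tail} $\bfa_i^d$ is $\bfa_i$ with all rows before $i+d$ set to zero. Column $i$ is \textit{full} if $i+b-1\le T$. By \eqref{eq:f}, a tail of a full column has squared norm
\[
v(d)=\sigma^{-2}\sum_{t\ge d}f_t^2=\frac2p\Big(\ln\frac{b}{d+1}\Big)_++O(1).
\]
Thus $\kappa=v(0)$, and changing $d$ by a constant factor changes $v(d)$ by $O(1)$. The definitions give $v(\ell)=v^*+O(1)$ and
\begin{equation}\label{eq:balance}
\big(\beta-\tfrac12\big)v^*=\epsilon+\ln(T/\ell)+O(1),\quad\text{that is,}\quad \ln(\ell/T)+\beta^2v^*/2=\epsilon+J^*+O(1).
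\end{equation}

We will show that $\nu$ is well described by the \textit{tail-stretched} mixture
\[
R^\circ=\avg_{i\le T-3b}\calN(\bfs_i,\I),\qquad \bfs_i=\bfa_i+(\beta-1)\bfa_i^\ell .
\]
Informally, about $\ell$ adjacent modes cause a failure together, through the tail that they nearly share. Their remaining entries mostly meet ordinary noise, and the luckiest of them looks stretched by only $\sqrt p$. A proposal that stretches whole modes must compromise between $\beta$ and $\sqrt p$.

\begin{lemma}[Covariances]\label{lem:cov}
For full columns $i,j$ and all $d,d'\ge0$,
\[
\ip{\bfa_i^d}{\bfa_j^{d'}}=v(\max\{d,d',|i-j|\})+O(1).
\]
\end{lemma}
\begin{proof}
Let $m=j-i\ge0$ and $D=\max\{d,d',m\}$. The inner product is $\sigma^{-2}\sum_t f_tf_{t+m}$, summed over $t\ge\max\{d',d-m\}$. All terms with $t\ge D$ are present, and by monotonicity they contribute between $v(2D)$ and $v(D)$. Any present term with $t<D$ has $t+m\ge D$. These terms contribute at most $\sigma^{-2}f_D\sum_{t<D}f_t=O(1)$.
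\end{proof}

\subsection{A Barrier for the Likelihood Ratios}

Let $\calD=\{0,1,2,4,8,\dots\}\cap[0,b)$, and define the half-spaces
\[
H_{i,d}=\Big\{\bfy:\ \ip{\bfa_i^d}{\bfy-\bfa_i}\ge\epsilon'-2\Lambda^{2/3}+\tfrac{p-1}{2}\ltwo{\bfa_i^d}^2\Big\}.
\]

\begin{lemma}[Barrier]\label{lem:barrier}
Uniformly over events $F$,
\[
\delta\,\nu(F)\le T^{-\omega(1)}+\avg_{i\in[T]}\sum_{d\in\calD}\calN(\bfa_i,\I)(F\cap H_{i,d}).
\]
\end{lemma}
\begin{proof}
Generate $\bfy\sim Q$ from the last row to the first, as the unit increments of a Brownian motion $W$ on $[0,T]$. Let $a_i(s)$ be the entry of $\bfa_i$ in the row being generated at time $s$, and put
\[
V_i(s)=\int_0^sa_i^2,\qquad r_i(s)=\exp\Big(\int_0^sa_i\,dW-V_i(s)/2\Big).
\]
Stop mode $i$ when $\ln r_i(s)$ first reaches $\epsilon'-\Lambda^{2/3}+pV_i(s)/2$. Let $\tilde r_i$ be the stopped process and $\tilde L=\avg_i\tilde r_i(T)$. Then
\begin{equation}\label{eq:split}
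(L-e^\epsilon)_+\le(\tilde L-e^\epsilon)_++\avg_i r_i(T)\one\{i\text{ is stopped}\}.
\end{equation}

We bound the first term. Call $i$ \textit{active} at time $s$ if $a_i(s)\ne0$ and $i$ has not been stopped. While row $i+d$ is generated we have $V_i(s)\le v(d)$, so an active mode has $r_i(s)=O(e^{\epsilon'-\Lambda^{2/3}}b/(d+1))$. Summing over $d$, there is a deterministic $\mu=O(\Lambda e^{\epsilon-\Lambda^{2/3}})$ such that $T^{-1}\sum_{i\text{ active}}r_i(s)\le\mu$ at all times. Set $x=\Lambda^2e^{-\epsilon}$, so that $x\mu\kappa=o(1)$, and define
\[
U(s)=x\avg_i\big(1-x\mu V_i(s)/2\big)\,\tilde r_i(s).
\]
The drift of $U$ is $-\frac12x^2\mu\avg_i\tilde r_ia_i^2$. By Cauchy--Schwarz, its quadratic variation grows at rate at most
\[
x^2\Big(\frac1T\sum_{i\text{ active}}r_ia_i\Big)^2\le x^2\mu\avg_i\tilde r_ia_i^2 .
\]
By It\^o's formula, $e^U$ is a supermartingale. Now $U(0)=x$ and $U(T)\ge x'\tilde L$, where $x'=x(1-x\mu\kappa/2)=(1-o(1))x$. Since $\epsilon_0\le\epsilon=O(\Lambda)$,
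\[
\E(\tilde L-e^\epsilon)_+\le\frac1{x'}\E e^{x'(\tilde L-e^\epsilon)}\le\frac{1}{x'}e^{x-x'e^\epsilon}=e^{-\Omega(\Lambda^2)}.
\]

For the second term of \eqref{eq:split}, weight the Wiener measure by $r_i(T)$. Then $\bfy\sim\calN(\bfa_i,\I)$, and $M_i=\ln r_i-V_i/2$ is a Brownian motion run with clock $V_i$. At the stopping time, $M_i=\epsilon'-\Lambda^{2/3}+\frac{p-1}{2}V_i$. When exactly the rows from $i+d$ onward have been generated, $M_i=\ip{\bfa_i^d}{\bfy-\bfa_i}$ and $V_i=\ltwo{\bfa_i^d}^2$. From the stopping time to the next such time with $d\in\calD$, the clock advances by $O(1)$. The probability that $M_i$ falls by $\Lambda^{2/3}/2$ over this period is $e^{-\Omega(\Lambda^{4/3})}$. Outside that event, stopping implies $\bfy\in H_{i,d}$ for some $d\in\calD$. Multiplying \eqref{eq:split} by $\one_F$ and taking expectations finishes the proof.
\end{proof}

\subsection{The Size and Shape of the Failures}

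Suppose $\ltwo{\bfa_i^d}^2=v>0$; when $v=0$ the set $H_{i,d}$ is empty. The point of $H_{i,d}$ nearest to $\bfa_i$ is
\[
\bfs_{i,d}=\bfa_i+\Big(\frac{\epsilon'-2\Lambda^{2/3}}{v}+\frac{p-1}2\Big)\bfa_i^d .
\]
Comparing the two Gaussian densities on $H_{i,d}$ gives
\begin{equation}\label{eq:half}
\calN(\bfa_i,\I)(F\cap H_{i,d})\le e^{-(1-o(1))J(v)}\,\calN(\bfs_{i,d},\I)(F),\qquad J(v)=\frac{\big(\epsilon'+\frac{p-1}2v\big)^2}{2v}.
\end{equation}
On $(0,\kappa]$ we have $J''(v)=\epsilon'^2/v^3=\Omega(1/\Lambda)$. The minimizer of $J$ there is $\min\{\kappa,2\epsilon'/(p-1)\}=v^*+O(1)$, and the minimum is $J^*+O(1)$.

\begin{lemma}[Size]\label{lem:size}
We have $\delta=e^{-J^*+o(\Lambda)}$. Moreover, for each fixed $c>0$,
\[
\nu\big\{T^{-c}e^\epsilon\le L-e^\epsilon\le T^ce^\epsilon\big\}\to1 .
\]
\end{lemma}
\begin{proof}
The upper bound on $\delta$ follows from Lemma~\ref{lem:barrier}, \eqref{eq:half} and $|\calD|=O(\Lambda)$.

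For the lower bound, take at least $T/(2\ell)$ disjoint intervals of $\ell$ full columns. Fix one interval $I$ and some $i\in I$. Let $M=\avg_{j\in I}r_j$, $t=\beta-1+\xi$, and $\tilde P=\avg_{j\in I}\calN(\bfa_j+t\bfa_i^\ell,\I)$. Lemma~\ref{lem:cov} gives $\ip{\bfa_j}{\bfa_i^\ell}=v^*+O(1)$ for $j\in I$. So the event $E=\{|\ip{\bfa_i^\ell}{\bfy}-(1+t)v^*|\le\Lambda^{2/3}\}$ satisfies
\[
\tilde P(E)\to1,\qquad Q(E)\le e^{-(1+t)^2v^*/2+o(\Lambda)},\qquad \tilde P/Q=Me^{t^2v^*/2+o(\Lambda)}\ \text{ on }E.
\]
Let $E'$ be the part of $E$ where $\tilde P/Q\ge1/(4Q(E))$. The rest of $E$ has $\tilde P$-mass at most $1/4$, so $\tilde P(E')\ge1/2$. On $E'$ we have $\ln M\ge(t+\frac12)v^*-o(\Lambda)$, which exceeds $\ln(2e^\epsilon T/\ell)$ by \eqref{eq:balance}. Hence
\[
\E_Q\Big(\frac\ell TM-e^\epsilon\Big)_+\ge\frac{\ell}{2T}\E_Q[M\one_{E'}]\ge\frac{\ell}{4T}e^{-t^2v^*/2-o(\Lambda)}.
\]
The map $x\mapsto(x-e^\epsilon)_+$ is superadditive on $[0,\infty)$, so we may sum over the intervals. As $\xi$ is arbitrary, $\delta\ge e^{-J^*-o(\Lambda)}$.

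For the last claim, note that the limit of $J^*/\Lambda$ does not depend on $\epsilon_0$. It is strictly increasing in $\epsilon_1$, because $\partial J/\partial\epsilon'\ge(p-1)/2$. By Markov's inequality, $e^\epsilon Q(L>e^\epsilon)=O(\delta(\epsilon-\epsilon_0/2))=T^{o(1)}\delta$. So the event $L-e^\epsilon<T^{-c}e^\epsilon$ has $\nu$-mass at most $T^{-c+o(1)}$. On the event $L>T^ce^\epsilon$ we have $L\le2(L-T^{c/2}e^\epsilon)$, so its $\nu$-mass is at most $2\delta(\epsilon+c\Lambda/2)/\delta\to0$.
\end{proof}

This proves the formula for $\delta$ in Theorem~\ref{thm:main}. In particular $\delta=T^{-\Theta(1)}$.

\begin{lemma}[Shape]\label{lem:transfer}
For each fixed $c>0$, $\ \sup\{\nu(F):R^\circ(F)\le T^{-c}\}\to0$.
\end{lemma}
\begin{proof}
Substitute \eqref{eq:half} into Lemma~\ref{lem:barrier} and divide by $\delta=e^{-J^*+o(\Lambda)}$. The terms with $i>T-3b$ total at most $T^{o(1)}b/T=o(1)$. The other terms with $|v(d)-v^*|>\xi\Lambda$ have $J(v(d))\ge J^*+\Omega(\xi^2\Lambda)$, so they also total $o(1)$.

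In each remaining term, the coefficient of $\bfa_i^d$ in $\bfs_{i,d}$ is $\beta-1+O(\xi)$, and $\ltwo{\bfa_i^d-\bfa_i^\ell}^2=|v(d)-v(\ell)|=O(\xi\Lambda)$. Thus $\ltwo{\bfs_{i,d}-\bfs_i}^2=O(\xi\Lambda)$, and Cauchy--Schwarz gives
\[
\calN(\bfs_{i,d},\I)(F)\le e^{\ltwo{\bfs_{i,d}-\bfs_i}^2/2}\,\calN(\bfs_i,\I)(F)^{1/2}\le T^{O(\xi)}\calN(\bfs_i,\I)(F)^{1/2}.
\]
Averaging over $i$ yields $\nu(F)\le o(1)+T^{O(\xi)}R^\circ(F)^{1/2}$. Choose $\xi$ small relative to $c$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now bound the density of an arbitrary $k$-mode proposal at a typical point of $R^\circ$. For each set $S$ we build a shift that cancels the signal seen by $\psi_S$. Along this shift, typical noise is limited by the factor $\sqrt p$.

\begin{lemma}[Freezing]\label{lem:freeze}
Suppose $\theta_k>0$. For each $c>0$ there is $c'>0$ such that, for large $T$, every $k$-mode proposal satisfies
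\[
R^\circ\big\{R/Q\ge T^ce^{\epsilon+(1-\theta_k)J^*}\big\}\le T^{-c'}.
\]
\end{lemma}
\begin{proof}
Here $w<1$, $\beta=p$ and $k<\sqrt p$. Fix $i\le T-3b$ and write $\bfy=\bfs_i+\bfz$ with $\bfz\sim Q$. Let $d_j=|j-i|$. Every column with $d_j<2b$ is full, and for these we define
\[
D_j=\max\{d_j,\ell\},\qquad v_j=v(D_j),\qquad \bfh_j=\bfa_j-\bfa_j^{D_j}.
\]
Then $v_j\le v^*+O(1)$ and $\ltwo{\bfh_j}^2=\kappa-v_j=\Omega(\Lambda)$. Let $\Pi_S$ project onto the span of $\{\bfa_j:j\in S\}$.

\medskip\noindent\textit{Step 1: typical noise.} Let $\calG_i$ be the event that
\begin{enumerate}
\item[(a)] $|\ip{\bfa_i^d}{\bfz}|\le\xi\Lambda$ for all $d\ge0$;
\item[(b)] $\ip{\bfh_j}{\bfz}\le\sqrt p\,(\kappa-v(d_j))+4\xi\Lambda$ whenever $d_j<2b$;
\item[(c)] $\ltwo{\Pi_S\bfz}\le\Lambda^{2/3}$ whenever $|S|\le k$.
\end{enumerate}
Condition (a) fails with probability $T^{-\Omega(\xi^2)}$ by the maximal inequality for Gaussian partial sums. Condition (c) fails with probability $T^{-\omega(1)}$ by a union bound.

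For (b), Lemma~\ref{lem:cov} gives $\ltwo{\bfa_j^d-\bfa_i^d}=O(1)$ for $d\ge d_j$. So $\bfh_j$ is the sum of $\bfa_j-\bfa_j^{d_j}$, of $\bfa_i^{d_j}-\bfa_i^{D_j}$, and of a vector of norm $O(1)$. The second part contributes at most $2\xi\Lambda$ under (a). The third contributes at most $\xi\Lambda$ for all $j$, except with probability $T^{-\omega(1)}$. The first has squared norm $x=\kappa-v(d_j)=\frac2p\ln(d_j+1)+O(1)$. It contributes more than $\sqrt p\,x+\xi\Lambda$ with probability at most $e^{-px/2-\xi\Lambda}=O(T^{-\xi}/(d_j+1))$. Summing over $j$, we conclude that $\calG_i$ fails with probability $T^{-\Omega(\xi^2)}$.

\medskip\noindent\textit{Step 2: an equilibrium problem.} Fix $S$ with $|S|\le k$, and let $d_0=\min_{j\in S}d_j$. If $S$ is empty or $d_0\ge b$, then $\Pi_S\bfs_i=\mathbf 0$ and $\E\psi_S(\bfy)=\E_Q\psi_S$. Otherwise put
\[
S'=\{j\in S:d_j<2b\},\quad D_0=\max\{d_0,\ell\},\quad v_0=v(D_0),\quad \gamma=\frac{(p-k\sqrt p)(1-w)}{1-w+kw}>0 .
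\]
Choose $q_j\ge0$ for $j\in S'$ to maximize $\gamma\sum_jq_jv_j-\frac12\ltwo{\bfh}^2$, where $\bfh=\sum_jq_j\bfh_j$. A maximizer exists because the $\bfh_j$ are nonzero and have nonnegative entries. It satisfies $\ip{\bfh}{\bfh_j}\ge\gamma v_j$, with equality when $q_j>0$. Consequently
\begin{equation}\label{eq:kkt}
q_j(\kappa-v_j)\le\gamma v_j,\qquad q_j\le\frac{\gamma w}{1-w}+o(1),\qquad \ltwo{\bfh}^2=\gamma\sum_jq_jv_j .
\end{equation}
We claim that
\begin{equation}\label{eq:potential}
\ip{\bfh}{\bfa_j}=\gamma v_j+O(1)\qquad\text{for every }j\in S'.
\end{equation}
Since $|D_l-D_j|\le|j-l|$, Lemma~\ref{lem:cov} gives $\ip{\bfh_l}{\bfa_j^{D_j}}=O(1)$, and hence
\begin{equation}\label{eq:kernel}
\ip{\bfh_l}{\bfh_j}=\ip{\bfh_l}{\bfa_j}+O(1)=\big(v(|j-l|)-v_l\big)_++O(1).
\end{equation}
By symmetry, $v_l$ may be replaced by $v_j$ here. It remains to show $\ip{\bfh}{\bfh_j}\le\gamma v_j+O(1)$, and we may assume $\bfh\neq\mathbf 0$. We use the nearest-point argument of potential theory. Let $j'$ be the index nearest to $j$ with $q_{j'}>0$. If $|j-j'|>D_j/2$, then \eqref{eq:kernel} is $O(1)$ for every $l$ with $q_l>0$, and we are done. Otherwise $v_{j'}=v_j+O(1)$. Every $l$ with $q_l>0$ has $|j'-l|\le2|j-l|$, so \eqref{eq:kernel} gives
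\[
\ip{\bfh}{\bfh_j}\le\ip{\bfh}{\bfh_{j'}}+O(1)=\gamma v_j+O(1).
\]
This proves \eqref{eq:potential}.

\medskip\noindent\textit{Step 3: cancelling the signal.} Let
\[
\bzeta_0=\bfa_i^{d_0}+(p-1-\gamma)\bfa_i^{D_0}+\bfh .
\]
For $j\in S'$, Lemma~\ref{lem:cov} and \eqref{eq:potential} show that $\ip{\bzeta_0}{\bfa_j}$ and $\ip{\bfs_i}{\bfa_j}$ both equal $v(d_j)+(p-1)v_j+O(1)$. For $j\in S\setminus S'$ both vanish, because $q_l>0$ forces $v_l>0$ and so $d_l<b$.

The submatrix of $\bfC$ on rows and columns $S$ is triangular, with unit diagonal and entries in $[0,1]$. The Gram matrix of the modes in $S$ therefore has least eigenvalue $\Omega(1)$. So by adding to $\bzeta_0$ a vector of norm $O(1)$ in their span, we obtain $\bzeta$ with $\Pi_S\bzeta=\Pi_S\bfs_i$ exactly. Let $\Gamma=\sup_{\bfz\in\calG_i}\ip{\bzeta}{\bfz}$. Since $\psi_S$ depends only on $\Pi_S\bfy$,
\begin{equation}\label{eq:tilt}
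\E[\psi_S(\bfy)\one_{\calG_i}]\le e^{\Gamma}\,\E\big[\psi_S(\bfs_i+\bfz)e^{-\ip{\bzeta}{\bfz}}\big]=e^{\Gamma+\ltwo{\bzeta}^2/2}\,\E_Q\psi_S .
\end{equation}
Conditions (a)--(c), Lemma~\ref{lem:cov} and \eqref{eq:kkt} give
\begin{align*}
\Gamma&\le\sqrt p\sum_jq_j\big(\kappa-v(d_j)\big)+O(\xi\Lambda),\\
\ltwo{\bzeta}^2&=(p-\gamma)^2v_0+\big(v(d_0)-v_0\big)+2\sum_jq_j\big(v(d_j)-v_j\big)+\gamma\sum_jq_jv_j+o(\Lambda).
\end{align*}
Now use $\sqrt p\ge1$, $v(d_j)\ge v_j$, $v_j\le v_0$ and \eqref{eq:kkt}. We obtain $\Gamma+\frac12\ltwo{\bzeta}^2\le Av_0+\frac12(v(d_0)-v_0)+O(\xi\Lambda)$, where
\[
A=k\sqrt p\,\gamma+\frac{kw\gamma^2}{2(1-w)}+\frac{(p-\gamma)^2}{2}=\frac{p^2-\theta_k(p-1)^2}{2}.
\]
As $\theta_k\le1$, we have $A\ge p/2$. Since also $v_0\le v(d_0)$ and $v_0\le v^*+O(1)$,
\[
\Gamma+\tfrac12\ltwo{\bzeta}^2\le\tfrac p2v(d_0)+\big(A-\tfrac p2\big)v^*+O(\xi\Lambda)=\ln\frac{\ell}{d_0+1}+Av^*+O(\xi\Lambda).
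\]

\medskip\noindent\textit{Step 4: averaging.} For fixed $S$, each value of $d_0$ arises from at most $2k$ indices $i$. So the average of $\ell/(d_0+1)$ over $i$ is $O(\Lambda\ell/T)$. By \eqref{eq:balance}, $\ln(\ell/T)+Av^*=\epsilon+(1-\theta_k)J^*+O(1)$. Average \eqref{eq:tilt} over $i$ and sum over $S$, using $\sum_S\E_Q\psi_S=1$:
\[
\avg_{i\le T-3b}\E\big[(R/Q)(\bfy)\,\one_{\calG_i}\big]\le1+T^{O(\xi)}e^{\epsilon+(1-\theta_k)J^*}.
\]
Take $\xi$ small relative to $c$, and apply Markov's inequality and Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $\theta_k=0$, the first claim is vacuous and the second follows from $\E Y^2\ge\delta^2$. Otherwise let $F=\{Y\ge\delta^{1-\theta_k+c/2}\}$. Lemmas~\ref{lem:transfer} and~\ref{lem:freeze} bound $R/Q$ from above under $\nu$, and Lemma~\ref{lem:size} bounds $L-e^\epsilon$ from below. Applied with small enough constants, they give $\nu(F)\to1$, uniformly in $R$.

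By Markov's inequality, $R(F)\le\delta^{\theta_k-c/2}$. So with probability at least $1-\delta^{c/2}$, none of the $n$ samples lands in $F$. By \eqref{eq:nu}, the samples outside $F$ contribute $\delta\,\nu(F^c)=o(\delta)$ to $\hat\delta$ in expectation. Hence $\hat\delta/\delta\to0$ in probability. Finally, $\E Y^2\ge\delta^{1-\theta_k+c/2}\cdot\delta\,\nu(F)$.
\end{proof}

Because these estimates are uniform in $R$, the first claim also holds if each sample is drawn from, and weighted by, its own $k$-mode proposal chosen after seeing the earlier samples.

\section{Matching Proposals}\label{sec:upper}

Let $u=\kappa-v^*=\frac2p\ln\ell+O(1)$ and $t=\min\{\sqrt p,\beta/k\}$. We first show that ordinary noise makes some nearby mode look stretched by $t$.

\begin{lemma}[High points]\label{lem:high}
There is a set $\calC\subseteq\{0,\dots,\ell-1\}$ with $|\calC|\le e^{t^2u/2+o(\Lambda)}$ such that, for $\bfz\sim Q$ and every translate $i+\calC$ consisting of full columns,
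\[
\E\max_{j\in i+\calC}\ip{\bfa_j}{\bfz}\ge tu-o(\Lambda).
\]
\end{lemma}
\begin{proof}
If $w=1$, take $\calC=\{0\}$. Otherwise let $K=2\lceil\Lambda\rceil$, $K'=\lceil(K/2)^{t^2/p}\rceil\le K/2$ and $N=\lfloor\log_K\ell\rfloor-1$. Let $\calC$ consist of the numbers $\sum_{m=1}^Nx_mK^m$ with digits $x_m\in\{0,2,\dots,2K'-2\}$. Then $|\calC|\le2^N\ell^{t^2/p}$, as required. If the highest digit at which two elements differ is the $m$th, they are at least $K^m$ apart. By Lemma~\ref{lem:cov}, the corresponding modes are at squared distance at least $\frac4pm\ln K-O(1)$.

Identify $\calC$ with the leaves of a $K'$-ary tree of depth $N$, highest digit first. Put an independent $\calN(0,\frac2p\ln K)$ variable on each edge, and let $G_j$ be the sum along the path to leaf $j$. Adding independent Gaussians of large constant variance to the $\ip{\bfa_j}{\bfz}$ makes all their increment variances at least those of $G$. This changes the expected maximum by $O(\sqrt\Lambda)$. By the Sudakov--Fernique inequality, it suffices to bound $\E\max_jG_j$ from below. Following the largest edge at every level gives
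\[
\E\max_jG_j\ge(1-o(1))\,N\sqrt{\tfrac2p\ln K}\sqrt{2\ln K'}=tu-o(\Lambda).\qedhere
\]
\end{proof}

Define the $k$-mode proposal $R_k$ as follows. Choose a uniform multiple $i_0$ of $\ell$ in $[0,T-3b]$. For $m=1,\dots,k$, independently choose a uniform $j_m\in i_0+2m\ell+\calC$. Then draw
\[
\bfy\sim\calN\Big(\alpha_k\sum_{m=1}^k\bfa_{j_m},\ \I\Big),\qquad \alpha_k=\frac{w\beta+(1-w)t}{1-w+kw}=\frac{\beta v^*+tu}{u+kv^*}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The chosen columns are full and at mutual distances $\Theta(\ell)$. By Lemma~\ref{lem:cov}, $\ltwo{\sum_m\bfa_{j_m}}^2=k(u+kv^*)+O(1)$.

Let $\bfy=\bfs_i+\bfz$ be a draw from $R^\circ$, and consider $i_0=\ell\lfloor i/\ell\rfloor$. Every $j$ in the $k$ translates of $\calC$ has $\ip{\bfa_j}{\bfs_i}\ge\beta v^*-O(1)$. The maximum in Lemma~\ref{lem:high} is a $\sqrt\kappa$-Lipschitz function of $\bfz$. By Gaussian concentration, with probability $1-T^{-\Omega(\xi^2)}$ each translate contains a $j$ with $\ip{\bfa_j}{\bfy}\ge\beta v^*+tu-\xi\Lambda$. Keeping only the component of $R_k$ given by these indices,
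\begin{align*}
\ln\frac{R_k}{Q}(\bfy)&\ge\ln\frac\ell T-\frac{kt^2u}2+\frac{k(\beta v^*+tu)^2}{2(u+kv^*)}-O(\xi\Lambda)\\
&=\ln\frac\ell T+\frac{\beta^2v^*}{2}-\frac{uv^*(\beta-kt)^2}{2(u+kv^*)}-O(\xi\Lambda)
\;=\;\epsilon+(1-\theta_k)J^*-O(\xi\Lambda).
\end{align*}
The last step uses \eqref{eq:balance} and the fact that either $u=0$ or $\beta=p$. For $k=1$ we have $t=\sqrt p$, and $P_{\alpha_1}$ gives each mode weight $1/T=\Theta(e^{-t^2u/2}\ell/T)$. So the same bound holds for $P_{\alpha_1}$.

Taking $\xi$ small, Lemmas~\ref{lem:size} and~\ref{lem:transfer} give $\nu(Y\le\bar B)\to1$ for $\bar B=\delta^{1-\theta_k-c/2}$. By \eqref{eq:nu}, the variable $\min\{Y,\bar B\}$ has mean $(1-o(1))\delta$. The multiplicative Chernoff bound for this variable gives $\Pr[\hat\delta\le\delta/2]\le\exp(-\Omega(n\delta/\bar B))$, which implies the stated bound. If $n\ge\delta^{-\theta_k-c}$, the truncated average has variance at most $\bar B\delta/n=o(\delta^2)$, and the nonnegative remainder has mean $o(\delta)$. Hence $\hat\delta/\delta\to1$ in probability.
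\end{proof}

The polynomial cost comes from acting on whole modes. It disappears if each column is stretched only from lag $\ell$ onward.

\begin{corollary}[Tail stretching]\label{cor:tail}
In the regime \eqref{eq:regime}, the proposal $R^\circ$ satisfies both guarantees of Theorem~\ref{thm:main}(ii) with $\theta_k$ replaced by $0$.
\end{corollary}
\begin{proof}
Markov's inequality gives $R^\circ(Y>\delta^{1-c/2})\le\delta^{c/2}$. By Lemma~\ref{lem:transfer}, $\nu(Y\le\delta^{1-c/2})\to1$, and we conclude as above.
\end{proof}

The means of $R^\circ$ are shifts of a single vector, so its density can be evaluated with one cross-correlation, as for $P_\alpha$.

\paragraph{Future work.} Theorem~\ref{thm:main} is asymptotic, and we have not measured how large $T$ must be before its exponents are visible. It treats one epoch and the forward direction. It limits importance sampling with $k$-mode proposals, and Corollary~\ref{cor:tail} shows that it does not limit accounting in general. A version of Theorem~\ref{thm:second} for tail-stretched proposals, with explicit constants, would turn that corollary into a practical certificate for wide bands.

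\end{document}
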